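# The Price of Removing Sampling Bias with Local Clocks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In networked stochastic approximation, the bias due to unequal polling rates can be removed by letting each edge read its step size from a common schedule at its own poll count. We determine how fast the projected form of this scheme can be made by the choice of schedule. For smooth convex problems on a bounded set, with polling frequencies that converge to unequal positive limits, no schedule makes the worst-case error of the $n$th iterate $o(1/(\log n\log\log n))$. If the frequencies converge at a polynomial rate, an explicit schedule attains this order with the best possible constant, whereas a schedule tuned to a known horizon has polynomially small error. We also show that no bounded schedule has a single polynomial rate on all strongly convex problems, and that $1/\log n$ is the best order for the associated reputation system with small, square-summable steps.**

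## I. Introduction

Dwivedi and Borkar [4], building on [1], remove sampling bias by giving each edge of a network a *local clock*: the $k$th poll of an edge uses the step size $a(k)$. Neither the polling rates nor the global time need be known. Their scheme is unusual in that several clocks feed the same component, so the terms they multiply need not vanish at the solution and must cancel one another. In their experiments they speed up convergence by enlarging the schedule. How far can this be pushed?

We answer this for convex problems, over all nonnegative schedules and down to the leading constant. When the polling frequencies converge polynomially fast to unequal positive limits, the best worst-case error that can be maintained at all large times has order $1/(\log n\log\log n)$. The constant is proportional to the dispersion of the logarithms of the polling rates.

Earlier work analyzes particular schedules or gives sufficient conditions. Lee and Nedić [8] prove almost sure convergence of a gossip method for convex problems with $a(k)=1/k$, without a rate. Yu, Wan and Sutton [12] prove stability and convergence with one clock per component. Chen and Nanda [2] obtain polynomial rates for average-reward Q-learning with harmonic local clocks under a contraction hypothesis. Their exponent deteriorates as the contraction weakens, and Theorem 3 shows that in our setting no bounded schedule avoids this kind of loss. We know of no earlier rate lower bound for bias removal that covers all local-clock schedules.

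Our results also bear on the cost of an unknown horizon. With one global clock, this cost is a logarithmic factor for the last iterate of stochastic gradient descent [5], [7], and a change of exponent in some other settings [6], [9]. In those cases both rates are polynomial. With local clocks it is the difference between a polynomial and a logarithmic rate.

Section II proves the main theorem. Section III treats known horizons and strongly convex problems, and Section IV the reputation system of [4]. Sections V and VI contain remarks and conclusions.

## II. The Fastest Local Clock

Let $\mathcal E$ be a set of $m\ge2$ edges. A *polling record* is a family $\xi_e(n)\in\{0,1\}$, $n\ge1$, with $\xi_e(n)=1$ when $e$ is polled at time $n$. A *schedule* is any sequence $a(k)\ge0$, $k\ge1$. Put

$$\nu_e(n):=\sum_{r=1}^n\xi_e(r),\qquad A(k):=\sum_{j=1}^k a(j),\qquad \alpha_e(n):=A(\nu_e(n))-A(\nu_e(n-1)).$$

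The iteration is

$$x(n)=\Gamma\Big(x(n-1)+\sum_{e}\alpha_e(n)\big[h_e(x(n-1))+M_e(n)\big]\Big). \tag{1}$$

Fix $G,D>0$ and $\Lambda,H\ge0$. A *problem* consists of the following:

- a compact convex set $K\subset\mathbb R^d$ of diameter at most $D$, with Euclidean projection $\Gamma$, and a point $x(0)\in K$,
- $\Lambda$-Lipschitz maps $h_e:K\to\mathbb R^d$ with $\|h_e\|\le G$, such that $\sum_eh_e=-\nabla F$ for a convex $F$,
- martingale differences $M_e(n)$, with respect to a common filtration, with $E\|M_e(n)\|^2\le H^2$.

The scheme of [4], with a projection and without Markov noise, is the case where $h_{ij}$ acts only on coordinate $i$. For a given record and schedule, the worst-case error is

$$R_n:=\sup_{\text{problems}}E\big[F(x(n))-\min_KF\big]. \tag{2}$$

We regard the record as deterministic, and return to random polling in Section V. Throughout the paper we assume

$$\nu_e(n)/n\to p_e>0\ \ \forall e,\qquad\text{with the } p_e \text{ not all equal.} \tag{3}$$

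For the upper bounds on $R_n$ we also assume that, for some $\gamma\in(0,1]$,

$$\nu_e(n)=p_en+O(n^{1-\gamma})\ \ \forall e. \tag{4}$$

Polling that is i.i.d. in time satisfies (4) a.s. for every $\gamma<1/2$. Define

$$\sigma:=\min_{c\in\mathbb R}\sum_e|\log p_e-c|>0,\qquad \psi(t):=\frac1{t\log t}.$$

For intuition, write $a(k)=L(\log k)/k$ and $t=\log n$. On the scale $t$, edge $e$ has weight $L(t+\log p_e)$. These weights disagree by a relative amount $\sigma L'/L$, while the elapsed o.d.e. time is $\int L$. The resulting errors $L'/L$ and $1/\int L$ balance at $L(t)\approx\log t$. The next theorem shows that irregular schedules do no better.

**Theorem 1** *(i) Under (3), every schedule satisfies*

$$\limsup_{n\to\infty}\ R_n\log n\,\log\log n\ \ge\ GD\sigma. \tag{5}$$

*(ii) Under (3) and (4), equality holds in (5) if, for all large $k$,*

$$a(k)=\frac{\log\log k\cdot\log\log\log k}{k}.$$

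The optimal schedule depends on none of $G,D,\Lambda,H$ or the $p_e$.

The lower bound rests on the fact that clocks of different speeds stay balanced only if $A$ grows slowly. Take $q\ge1$ disjoint pairs of edges $(e_i,f_i)$ with $\min_ip_{e_i}>\max_ip_{f_i}$, and set

$$s:=\sum_i\log\frac{p_{e_i}}{p_{f_i}},\qquad U(n):=\sum_iA(\nu_{e_i}(n)),\qquad V(n):=\sum_iA(\nu_{f_i}(n)).$$

For a positive, nonincreasing $C^1$ function $\eta$ on $[0,\infty)$ with limit $0$, let

$$Q(n):=U(n)-V(n)-\sum_{r=1}^n\eta(\log r)\big(U(r)-U(r-1)\big).$$

**Lemma 1** *If $Q$ is bounded above, then for every $\kappa>q/s$,*

$$A(n)=O\Big(\int_0^{\log n}\exp\Big(\kappa\int_0^t\eta(u)\,du\Big)dt\Big).$$

**Proof** We may assume $A(k)\to\infty$. Since $\eta\to0$, the hypothesis gives $U-V\le o(U)$.

Choose $y<1$ with $\max_ip_{f_i}<y\min_ip_{e_i}$, and let $k_n:=\max_i\nu_{e_i}(n)$. For large $n$, every pair contributes a nonnegative amount to $U(n)-V(n)$, and a pair attaining $k_n$ contributes at least $A(k_n)-A(\lfloor yk_n\rfloor)$. Also $U(n)\le qA(k_n)$, and $k_n$ takes every large integer value. Hence $A(\lfloor yk\rfloor)/A(k)\to1$. By iteration and monotonicity, $\mathcal A(t):=A(\lfloor e^t\rfloor)$ satisfies

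$$\mathcal A(t+u)/\mathcal A(t)\to1\quad\text{uniformly for bounded }u. \tag{6}$$

Put $\mathcal U(t):=U(\lfloor e^t\rfloor)$ and $\mathcal V(t):=V(\lfloor e^t\rfloor)$. For any $\epsilon>0$ and all large $t$, (3) gives

$$\mathcal A(t+\log p_e-\epsilon)\le A(\nu_e(\lfloor e^t\rfloor))\le\mathcal A(t+\log p_e+\epsilon).$$

In particular $\mathcal U\sim q\mathcal A$. For constants $u>u'$, (6) also gives

$$\int_0^T[\mathcal A(t+u)-\mathcal A(t+u')]\,dt=\int_{T+u'}^{T+u}\mathcal A+O(1)=(u-u'+o(1))\mathcal A(T).$$

Summing over the pairs and letting $\epsilon\downarrow0$, we get $\int_0^T(\mathcal U-\mathcal V)\ge(s-o(1))\mathcal A(T)$. Therefore $\mathcal U(T)\le\kappa\int_0^T(\mathcal U-\mathcal V)$ for large $T$.

By hypothesis, $\mathcal U(t)-\mathcal V(t)\le W(t):=C_0+\int_{(0,t]}\eta\,d\mathcal U$ for some $C_0>0$. So for some $C_1$ and all $T\ge0$,

$$\mathcal U(T)\le B(T):=C_1+\kappa\int_0^TW.$$

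Integrating by parts twice and using $\eta'\le0$,

$$W(t)\le C_0+\eta(t)B(t)+\int_0^t|\eta'|B=C_0+\eta(0)C_1+\kappa\int_0^t\eta W.$$

Gronwall's inequality yields $W(t)=O(\exp(\kappa\int_0^t\eta))$. Since $A(n)=O(B(\log n))$, the claim follows. □

**Proof of Theorem 1(i)** Pair the fastest edge with the slowest, the second fastest with the second slowest, and so on. Keep the $q\ge1$ pairs with unequal rates. The minimum defining $\sigma$ is attained at a median, so $s=\sigma$.

Suppose that for some $\theta\in(0,1)$ and all large $n$,

$$R_n<\theta GD\sigma\,\psi(\log n). \tag{7}$$

Choose $\eta\le1$ as above with $\eta(t)=\theta\sigma\psi(t)/q$ for large $t$. We use two noiseless problems on $K=[0,D]$, both started at $x(0)=D$.

*The first problem bounds the growth of $A$.* For $\delta\in(0,1]$, let $h_{e_i}\equiv(1-\delta)G$ and $h_{f_i}\equiv-G$, with all other drifts zero. Then $F(x)=qG\delta x$. With $S:=(1-\delta)U-V$ we have

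$$x(r)\ge\min\{D,\ x(r-1)+G(S(r)-S(r-1))\},$$

and so, by induction,

$$D-x(n)\le G\max_{0\le r\le n}\big(S(r)-S(n)\big). \tag{8}$$

If $Q$ were unbounded above, there would be arbitrarily large $n$ with $Q(n)=\max_{r\le n}Q(r)$. For such an $n$ take $\delta=\eta(\log n)$. Since $\eta$ is nonincreasing,

$$S(n)-S(r)\ge Q(n)-Q(r)\ge0,\qquad 0\le r\le n. \tag{9}$$

By (8), $x(n)=D$. Thus $R_n\ge qGD\eta(\log n)$, contrary to (7).

Hence $Q$ is bounded above. Pick $\theta'\in(\theta,1)$ and apply Lemma 1 with $\kappa=\theta'q/(\theta\sigma)$. Since $\psi$ is the derivative of $\log\log t$,

$$A(n)=O\big(\log n\,(\log\log n)^{\theta'}\big),\qquad\text{so}\qquad A(n)\psi(\log n)\to0. \tag{10}$$

*The second problem shows that this growth is too slow.* Give one edge the drift $-c$, where $0<c\le G$, and the others drift zero. Then $F(x)=cx$ and $x(n)\ge D-cA(n)$, so

$$R_n\ge c\,(D-cA(n)). \tag{11}$$

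Take $c=G\sigma\psi(\log n)$. By (10), $R_n\ge(1-o(1))GD\sigma\psi(\log n)$, which contradicts (7). □

For the upper bound we need a last-iterate estimate that loses nothing in the coefficient of the bias. We use the Moreau envelope as a Lyapunov function, a device due to Davis and Drusvyatskiy [3].

**Lemma 2** *Let $n_0<\dots<n_J=n$ and $\omega_{ej}:=A(\nu_e(n_{j+1}))-A(\nu_e(n_j))$. Suppose that $0<\tau_j\le\tau\le1$, $b\le1$ and*

$$\sum_e|\omega_{ej}-\tau_j|\le b\tau_j,\qquad 0\le j<J.$$

*Then, with $C$ depending only on $m,G,D,\Lambda,H$,*

$$R_n\le GDb+\frac{D^2}{\sum_j\tau_j}+C\tau^{1/3}.$$

**Proof** Let $x^*$ minimize $F$ on $K$, and normalize $F(x^*)=0$. Put $\lambda:=\tau^{1/3}$ and

$$F_\lambda(x):=\min_{z\in K}\Big\{F(z)+\frac{\|x-z\|^2}{2\lambda}\Big\}.$$

Since $F$ is $mG$-Lipschitz, $F\le F_\lambda+\lambda m^2G^2/2$ on $K$.

Fix $j$. Let $X:=x(n_j)$ and $X':=x(n_{j+1})$. Let $Y$ attain the minimum in $F_\lambda(X)$, and put $v:=(X-Y)/\lambda$. Optimality of $Y$ gives $F(z)\ge F(Y)+\langle v,z-Y\rangle$ on $K$. Taking $z=X$ and $z=x^*$,

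$$F(X)-F(Y)\ge\lambda\|v\|^2,\qquad F_\lambda(X)\le\langle v,X-x^*\rangle\le D\|v\|. \tag{12}$$

Let $\Delta_r$ be the increment in (1) at time $r$ before projection. Put $Z:=\sum_r\|\Delta_r\|$, where $r$ runs over $(n_j,n_{j+1}]$. Minkowski's inequality gives $(EZ^2)^{1/2}\le(G+H)(m+1)\tau_j$. As $\Gamma$ is nonexpansive, $\|x(r)-X\|\le Z$ in this range, and

$$\tfrac12\|X'-Y\|^2\le\tfrac12\|X-Y\|^2+\sum_r\langle\Delta_r,x(r-1)-Y\rangle+\tfrac12Z^2.$$

The noise terms in the inner products have mean zero. The map $x\mapsto\langle h_e(x),x-Y\rangle$ is $(G+\Lambda D)$-Lipschitz on $K$. Hence, for a constant $C'$ depending only on $m,G,D,\Lambda,H$,

$$\tfrac12E\|X'-Y\|^2\le\tfrac12E\|X-Y\|^2+E\sum_e\omega_{ej}\langle h_e(X),X-Y\rangle+C'\tau_j^2.$$

By convexity, the hypothesis and (12), the sum over $e$ is at most

$$-\tau_j\big(F(X)-F(Y)\big)+\tau_jbG\|X-Y\|\le-\lambda\tau_j\big(\|v\|^2-bG\|v\|\big).$$

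Write $g_j:=EF_\lambda(x(n_j))$, $u_j:=E\|v\|$ and $\zeta:=C'\tau^{2/3}$. Using $F_\lambda(X')\le F(Y)+\|X'-Y\|^2/(2\lambda)$, Jensen's inequality and (12), we obtain

$$g_{j+1}\le g_j-\tau_j\big(u_j^2-bGu_j-\zeta\big),\qquad g_j\le Du_j.$$

Let $\beta:=bG+\sqrt\zeta$ and $d_j:=g_j-D\beta$. The expression in parentheses is always at least $-\beta^2$. If $d_j>0$, then $u_j>\beta$ and it is at least $u_j(u_j-\beta)\ge d_j^2/D^2$.

If some $d_j\le0$, considering the last such index gives $d_J\le\tau\beta^2$. Otherwise $1/d_{j+1}\ge1/d_j+\tau_j/D^2$ for all $j<J$, so $d_J\le D^2/\sum_j\tau_j$. The lemma follows from $EF(x(n))\le d_J+D\beta+\lambda m^2G^2/2$. □

**Proof of Theorem 1(ii)** Here $a(k)=L(\log k)/k$ for large $k$, with $L(t)=\log t\,\log\log t$. Thus $L'/L\sim\psi$.

Fix $\epsilon\in(0,1/2)$ and let $t=\log n$. Divide $[(1-\epsilon)t,t]$ into $J=\lceil t^7\rceil$ equal parts with endpoints $t_j$, and put $n_j=\lfloor e^{t_j}\rfloor$. By (4),

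$$\log\nu_e(n_j)=t_j+\log p_e+O(e^{-\gamma t/2}).$$

Since $a$ is eventually decreasing, comparing sums with integrals gives, uniformly in $j$,

$$\omega_{ej}=\int_{t_j}^{t_{j+1}}L(u+\log p_e)\,du+O(e^{-\gamma t/3}).$$

Let $c$ attain the minimum defining $\sigma$, and take $\tau_j:=\int_{t_j}^{t_{j+1}}L(u+c)\,du$. Each $\tau_j$ has order $t^{-6}L(t)$. By the mean value theorem, Lemma 2 applies with

$$b=(\sigma+o(1))\,\psi((1-\epsilon)t)=\frac{\sigma+o(1)}{1-\epsilon}\,\psi(t).$$

Moreover $\max_j\tau_j^{1/3}=o(\psi(t))$. Also $\sum_j\tau_j\sim\epsilon tL(t)$, whose reciprocal is $o(\psi(t))$. Therefore $\limsup R_n/\psi(\log n)\le GD\sigma/(1-\epsilon)$. Let $\epsilon\downarrow0$ and use part (i). □

**Remark 1** The schedules used in [4] have $A(n)=O(\log n)$. Taking $c=D/(2A(n))$ in (11) shows that their error is at least of order $1/\log n$, so they are not optimal.

## III. Known Horizons and Strong Convexity

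The obstruction in Theorem 1 comes from having to increase $L$ while the algorithm runs. If the stopping time is known, $L$ can be a large constant.

**Theorem 2** *Under (3) and (4), the schedule $a(k)=N^{\gamma/5}/k$ has $R_N=O(N^{-\gamma/5})$.*

**Proof** Put $\epsilon=N^{-\gamma/5}$. Divide $[\log N-1,\log N]$ into $J=\lceil\epsilon^{-4}\rceil$ equal parts and define $n_j$ as before. Take $\tau_j=1/(\epsilon J)$, which lies in $[\epsilon^3/2,\epsilon^3]$. By (4),

$$\omega_{ej}=\tau_j+O(\epsilon^{-1}N^{-\gamma})=\tau_j+O(\epsilon^4).$$

Lemma 2 applies with $b=O(\epsilon)$, $\tau=\epsilon^3$ and $\sum_j\tau_j=1/\epsilon$. □

We have not tried to optimize this exponent.

The hard problems in Theorem 1 vary with $n$, as is usual for worst-case bounds. Lemma 1 also gives an obstruction on fixed quadratic problems.

**Theorem 3** *Assume (3), choose edges with $p_e>p_f$, and let the schedule be bounded. Consider noiseless problems on $K=[-1,1]$ with $x(0)=1$, in which all unspecified drifts vanish.*

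*(i) If $A(n)/\log n$ is unbounded, then for $h_e(x)=1-x$ and $h_f(x)=-1-x$,*

$$\limsup_n\,(\log n)^{1+\epsilon}|x(n)|=\infty\qquad\forall\,\epsilon>0.$$

*(ii) If $A(n)=O(\log n)$, then for every $\epsilon>0$ there is $\mu>0$ such that $h_f(x)=-\mu x$ gives $x(n)\ge n^{-\epsilon}$ for all $n\ge2$.*

In both cases $F$ is strongly convex with minimizer $0$. Thus no bounded schedule achieves one polynomial rate on all strongly convex problems, even if the multiplicative constant may depend on the problem.

**Proof** (i) Suppose that $|x(r-1)|\le\phi_r:=C(1+\log r)^{-1-\epsilon}$ for all $r\ge1$. Then the projection is eventually inactive. Define $U,V$ from the single pair $(e,f)$. Summing (1) gives

$$U(n)-V(n)\le O(1)+\sum_{r\le n}\phi_r\big(\alpha_e(r)+\alpha_f(r)\big).$$

Since $V-U$ is bounded above and $\phi_r$ decreases, summation by parts gives $\sum_{r\le n}\phi_r\alpha_f(r)\le O(1)+\sum_{r\le n}\phi_r\alpha_e(r)$. So Lemma 1 applies with the integrable function $\eta(t)=2C(1+t)^{-1-\epsilon}$. It yields $A(n)=O(\log n)$, a contradiction.

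(ii) If $\mu\sup_ka(k)\le1/2$, then $x(n)=\prod_{k\le\nu_f(n)}(1-\mu a(k))\ge e^{-2\mu A(n)}$. Take $\mu$ small. □

## IV. The Reputation System

Now let the $m$ polled objects be experts. At time $n$ they have scores $w_i(n)\in[0,1]$. The score vectors are i.i.d. in $n$, with means $z_i$ and $z^*:=\max_iz_i$. With $u_i(n):=\alpha_i(n)w_i(n)$ and $\pi_i(0)=1/m$, the reputations of [4] evolve by

$$\pi_i(n)=\pi_i(n-1)\Big[1+u_i(n)-\sum_j\pi_j(n-1)u_j(n)\Big].$$

We assume

$$a(k)\le\tfrac12\ \ \forall k,\qquad\sum_ka(k)^2<\infty. \tag{13}$$

Then $\pi(n)$ stays in the simplex and no projection is needed. Define

$$\rho_n:=\sup E\sum_i\pi_i(n)(z^*-z_i),$$

with the supremum over score distributions. This is the worst-case loss from choosing an expert according to reputation.

**Theorem 4** *Under (3), every schedule satisfying (13) has $\limsup_n\rho_n\log n>0$. The schedule $a(k)=1/(k+1)$ has $\rho_n=O(1/\log n)$.*

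**Proof** Since $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$,

$$\Big|\log\frac{\pi_i(n)}{\pi_j(n)}-\sum_{r\le n}\big(u_i(r)-u_j(r)\big)\Big|\le2m\sum_ka(k)^2. \tag{14}$$

For $a(k)=1/(k+1)$ we have $A(\nu_i(n))=\log n+O(1)$. Let $j$ be a best expert. By (14) and Hoeffding's lemma,

$$E\pi_i(n)\le E\big[\pi_i(n)/\pi_j(n)\big]\le Cn^{-(z^*-z_i)},$$

with $C$ independent of the score distribution. The upper bound follows because $\delta n^{-\delta}\le1/\log n$ for all $\delta\ge0$.

For the lower bound, suppose that $\rho_n\log n\to0$. Choose experts with $p_e>p_f$ and a number $y\in(p_f/p_e,1)$, and put $\epsilon:=\frac13\log(1/y)$. For each large $n$, use the constant scores $z_f=1$, $z_e=1-\epsilon/\log n$, and $0$ for everyone else. The loss is at least $(1-\pi_f(n))\epsilon/\log n$, so $\pi_f(n)\to1$ along this sequence of problems. By (14),

$$\Big(1-\frac{\epsilon}{\log n}\Big)A(\nu_e(n))-A(\nu_f(n))\to-\infty. \tag{15}$$

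Since $\nu_f(n)\le\nu_e(n)\le n$ for large $n$, this forces $A(n)/\log n\to\infty$.

On the other hand, taking $k=\nu_e(n)$ in (15) gives $(1-\epsilon/\log k)A(k)\le A(\lfloor yk\rfloor)$ for all large $k$. With $k_j:=\lfloor y^{-j}\rfloor$, it follows that $A(k_j)\le(1+\frac1{2j})A(k_{j-1})$ for large $j$. Hence $A(k_j)=O(\sqrt{\log k_j})$, a contradiction. □

## V. Remarks

1) *General graphs.* The upper bounds cover any graph. The problems used for (5) are one-dimensional, so they can be placed at a single node. In the componentwise model of [4], (5) therefore holds with $\sigma$ computed from the edges of any one node. The order is sharp as soon as some node polls two neighbors at different rates. The constant is sharp when all the edges feed one node.

2) *Averaging over the polls.* Theorem 1 applies to almost every i.i.d. record with unequal positive rates. Suppose that the expectation in (2) also runs over such a record, independent of the noise. Then (ii) remains true, and (i) remains true for schedules with $a(k)=O(k^{-\beta})$ for some $\beta>1/2$.

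   For (i), fix $\theta<1$, take $\eta$ as in its proof, and form $\tilde Q$ from the deterministic counts $\lfloor p_en\rfloor$. If $\tilde Q$ is bounded above, (10) and (11) apply as before. Otherwise let $n$ run through the times at which $\tilde Q$ attains its running maximum, so that $\tilde Q(n)\to\infty$. By the law of the iterated logarithm,
   $$\epsilon_r:=\sum_e|A(\nu_e(r))-A(\lfloor p_er\rfloor)|\to0\quad\text{a.s.}$$
   Applying (9) to the deterministic counts gives $S(r)-S(n)\le\tilde Q(r)-\tilde Q(n)+\epsilon_r+\epsilon_n$. So the right side of (8) tends to $0$ a.s. along these times. Hence $Ex(n)\to D$ along them, and letting $\theta\uparrow1$ gives (5).

   For (ii), Hoeffding's inequality gives $|\nu_e(r)-p_er|\le r^{2/3}$ for all $e$ and all $r\ge\sqrt n$, outside an event of probability $o(1/n)$. On that event the error is at most $mGD$.

3) *Separate schedules.* Let each edge have its own schedule $a_e$, and maximize $R_n$ over the $m!$ assignments of the polling sequences to the edges. Then (5) still holds. Indeed, under (7) the analogue of $Q$ is bounded above for each assignment. The sum of these is $(m-1)!$ times the $Q$ of the schedule $\sum_ea_e$, and the rest of the proof applies to that schedule.

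4) *Resets.* A reset or doubling rule triggered by an edge's own count is itself a schedule. By Theorem 1, no such rule turns Theorem 2 into a polynomial bound valid at all times.

5) *The method.* Playing a slow-progress example against a record-growth example is familiar from horizon-free lower bounds, for instance in [10]. There the penalty for growth is overshooting. Here it is the mismatch between clocks, which persists even when every step is tiny.

## VI. Conclusions

A local clock removes sampling bias because a change of polling rate is a shift in logarithmic time, and a harmonic schedule is insensitive to that shift. Making the schedule outgrow the harmonic one brings part of the bias back. Under (3) and (4), the best compromise on convex problems has worst-case error $GD\sigma/(\log n\log\log n)$, in the sense of Theorem 1. The gain over the harmonic schedule is small, so the practical content lies in the lower bound.

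That bound concerns the iterates themselves, with steps determined by each edge's own count. It does not cover rules that select or average past iterates. Nor does it cover rules that use a shared round count to estimate the polling rates, such as [11]. Tracking relative frequencies is set aside in [4] as cumbersome. Our results show that some information beyond the edge's own count is necessary if the iterates of (1) are to have polynomially small worst-case error at all times.
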